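# Limits of Rank Guarantees for the Second Semidefinite Lifting of Max-Cut

Claude

*Autonomous unpublished manuscript*

**Key words:** Semidefinite Programming, Max-Cut Problem, Cut Polytope, Matrix Rank, Flat Extension.

## Abstract

Anjos and Wolkowicz studied a semidefinite relaxation of Max-Cut, denoted SDP2, whose variable $Y$ projects onto an $n\times n$ correlation matrix $X$. They proved that if $\operatorname{rank}Y\le 2$, then $X$ lies in the cut polytope $C_n$, in the relative interior of a face of dimension $\operatorname{rank}Y-1$. We determine how far these results extend.

We prove that $\operatorname{rank}Y\le4$ implies $X\in C_n$ for every $n$. This is best possible: there is a weighted graph on five nodes whose maximum cut is 262, while SDP2 has value 264 and a unique optimal solution, of rank five. More generally, we find all pairs $(\operatorname{rank}X,\operatorname{rank}Y)$ that occur, for some $n$, with $X\notin C_n$. We also show that the rank of $Y$ determines the dimension of the face containing $X$ up to rank three, and that the dimension determines the rank up to dimension four. Both limits are sharp.

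Finally, every feasible $Y$ with nonsingular $X$ extends, by adding nodes, to a feasible $Y'$ with $\operatorname{rank}Y'=\operatorname{rank}X'$. This equality certifies exactness in Lasserre's second relaxation. For feasible points of SDP2, it does not reduce the worst-case gap at all.

## 1 Introduction

In the Max-Cut problem we are given a graph with real edge weights, and we must split its nodes into two parts so that the total weight of the edges between the parts is as large as possible. Equivalently, we maximize a linear function over the cut polytope $C_n$ [10]. The problem is NP-hard, and since the work of Goemans and Williamson [11], semidefinite programming (SDP) has been a standard source of bounds for it.

It is useful to be able to tell from the solution of a relaxation that its bound is exact. For the basic SDP relaxation, rank one is such a certificate and rank two is not. Anjos and Wolkowicz [2] introduced a stronger relaxation by lifting a second time. Following [3], we call it SDP2, and we write $Y$ for its variable and $X$ for the $n\times n$ projection of $Y$. The main results of [3] are that $Y$ has rank one exactly when $X$ is a vertex of $C_n$, and rank two exactly when $X$ is in the relative interior of an edge. For $n=3$, the correspondence between rank and dimension holds for all faces. To our knowledge, rank two has remained the best guarantee for SDP2 on general graphs. Anjos [1] later obtained a rank-three guarantee for a related relaxation of satisfiability.

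More is known for the hierarchy of Lasserre [12]. Its second relaxation is SDP2 together with the equations

$$Y_{ij,kl}=Y_{ik,jl}\qquad(i,j,k,l\text{ distinct}).\tag{1.1}$$

Laurent [14] proved that a matrix of rank at most $t$ in the $t$-th relaxation is a convex combination of lifted cuts. In the second relaxation, a theorem of Blekherman [5] gives this conclusion up to rank five. The flat extension theory of Curto and Fialkow [9] gives it at any rank, provided that $Y$ is *flat*, that is, $\operatorname{rank}Y=\operatorname{rank}X$. Bandeira and Kunisky [4] proved further relations between the two ranks. These results assume (1.1), and so they do not apply to SDP2.

In this paper we find the exact limits for SDP2.

1. If $\operatorname{rank}Y\le4$, then $X\in C_n$, and an optimal solution of such rank yields a maximum cut (Theorem 3.5 and Corollary 3.6). For every $n\ge5$, there is a graph with nonnegative weights for which SDP2 is not exact and has a unique optimal solution, which is flat and of rank five (Theorem 4.2). Theorem 4.3 lists all pairs of ranks that occur with $X\notin C_n$.

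2. If $\operatorname{rank}Y=k\le3$, then $X$ is in the relative interior of a face of $C_n$ of dimension $k-1$. Conversely, if $X$ is in the relative interior of a face of dimension $d\le4$, then $Y$ is unique and has rank $d+1$ (Theorem 5.3). These statements fail for $k=4$ and for $d=5$.

3. Every feasible $Y$ with nonsingular $X$ is a principal submatrix of a flat feasible matrix on more nodes (Theorem 6.4). Hence flat feasible points come arbitrarily close to the SDP2 bound of any graph, once isolated nodes are added.

In particular, both the rank-five guarantee and the flatness criterion are lost when (1.1) is dropped.

Section 2 describes the feasible set of SDP2 by arrays of vectors. Section 3 proves the rank-four guarantee, and Section 4 gives the counter-example of rank five. Section 5 treats low dimensional faces, and Section 6 treats flat matrices.

## 2 Formulations, Relaxations, and Arrays of Vectors

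We write $e$ and $J$ for the vector and the matrix of all ones. A *correlation matrix* is a positive semidefinite matrix with unit diagonal. Given weights $w_{ij}$, let

$$f(X):=\tfrac12\sum_{i<j}w_{ij}(1-X_{ij}).$$

The weight $\mu^*$ of a maximum cut is the maximum of $f$ over $C_n:=\operatorname{conv}\{xx^T:x\in\{\pm1\}^n\}$.

The rows and columns of $Y$ are indexed by $0$ and the unordered pairs $ij$ of distinct nodes, with the convention that the index $ii$ means $0$. Define

$$\mathcal F_n:=\{Y\succeq0:\ \operatorname{diag}(Y)=e,\ \ Y_{ik,kj}=Y_{0,ij}\ \text{ for all } i,j,k\}.$$

The matrix in [3] has $n$ further rows and columns. They repeat row and column $0$, and do not affect the rank.

The *projection* of $Y$ is the matrix $X$ with $X_{ij}=Y_{0,ij}$. Similarly, $X'$ denotes the projection of $Y'$, and so on. Let $F_n$ be the set of all projections. The relaxation is

$$(\mathrm{SDP2})\qquad \nu^*=\max\{f(X):Y\in\mathcal F_n\}.$$

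For $x\in\{\pm1\}^n$, the *lifted vector* is $y=(1,(x_ix_j)_{i<j})$, and the *lifted cut* is $Y(x):=yy^T\in\mathcal F_n$.

We use the following known facts.

- For $n\le4$ we have $F_n=C_n$ [2, 3]. For $n\le3$ the matrix $X$ determines $Y$, so $\mathcal F_n$ is the convex hull of the lifted cuts.
- Any three or fewer vertices of $C_n$ are the vertex set of a face [10]. It follows that every face of dimension $d\le5$ is a simplex, since a Radon partition of $d+2$ vertices would have a part of size at most three.
- The *pentagonal inequality* $\sum_{1\le i<j\le5}X_{ij}\ge-2$ holds on $C_n$ for $n\ge 5$, since a sum of five signs is odd.

### 2.1 A Vector Description of $\mathcal F_n$

Write $Y$ as a Gram matrix. Then $Y\in\mathcal F_n$ if and only if its vectors form a symmetric $n\times n$ array $(u_{ij})$ such that

- every diagonal entry is the same unit vector $u_0$, and
- every row $(u_{i1},\dots,u_{in})$ has the same Gram matrix.

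This common Gram matrix is $X$. Expanding the square gives the triangle inequalities in the form

$$\|u_0+u_{ij}-u_{il}-u_{jl}\|^2=4(1+X_{ij}-X_{il}-X_{jl}).\tag{2.1}$$

Throughout, $r:=\operatorname{rank}X$ and $R:=\operatorname{rank}Y$. Let $W$ be the span of the array, so that $\dim W=R$. Let $v_1,\dots,v_n$ be vectors with Gram matrix $X$, spanning a space $V$ of dimension $r$. For each $k$ there is an isometry $T_k:V\to W$ with $T_kv_i=u_{ki}$.

If $\sum_kc_kv_k=0$, then $\sum_kc_kT_kv_i=T_i\sum_kc_kv_k=0$ for every $i$. Hence there is a symmetric bilinear map $B:V\times V\to W$ with $B(v_i,v_j)=u_{ij}$. Define

$$\Phi(a,b,c,d):=\langle B(a,b),B(c,d)\rangle .$$

The constraints give

$$\Phi(v_i,v_i,a,b)=\langle a,b\rangle=\Phi(v_i,a,v_i,b)\qquad(a,b\in V).\tag{2.2}$$

The equations (1.1) hold exactly when $\Phi$ is symmetric in all four arguments. A related description for that case appears in [4].

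If $v_1,\dots,v_r$ is a basis of $V$, then $W$ is spanned by $u_0$ and the $u_{ij}$ with $i<j\le r$. Thus

$$r\le R\le1+\binom r2.\tag{2.3}$$

We will use two reductions.

- *Switching* by $s\in\{\pm1\}^n$ replaces $u_{ij}$ with $s_is_ju_{ij}$. It preserves $\mathcal F_n$, $C_n$ and both ranks.
- Nodes $i$ and $j$ are *twins* if $|X_{ij}|=1$. Then $v_j=X_{ij}v_i$, so row $j$ of the array is $X_{ij}$ times row $i$. Adding or deleting a twin changes neither rank. It also does not affect whether $X$ is in the cut polytope, or whether $Y$ is a convex combination of lifted cuts.

## 3 Ranks That Force Membership in $C_n$

In this section $Y\in\mathcal F_n$, and the nodes are numbered so that $v_1,\dots,v_r$ is a basis of $V$. We call a node $l>r$ *essential* if it is not a twin of any of $1,\dots,r$. The main observation is that when $r=4$, a single essential node forces all the equations (1.1).

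The first lemma is a form of [3, Lemma 3.11].

**Lemma 3.1** *If $l$ is essential and $v_l=\sum_{i\le r}c_iv_i$, then at least three of the $c_i$ are nonzero. Moreover, $R\le\binom r2$.*

**Proof.** Expanding $B(v_l,v_l)$ gives

$$u_0=\Big(\sum_ic_i^2\Big)u_0+2\sum_{i<j}c_ic_ju_{ij}.$$

If only $c_i$ is nonzero, then $l$ is a twin of $i$. If only $c_i$ and $c_j$ are nonzero, then $u_{ij}=\pm u_0$, so $|X_{ij}|=1$, contradicting the independence of $v_i$ and $v_j$. This proves the first claim. The displayed equation is therefore a nontrivial relation among $1+\binom r2$ vectors that span $W$. ■

**Lemma 3.2** *If $r\le3$, or if $r=4$ and there is an essential node, then $\Phi$ is symmetric.*

**Proof.** It suffices to check, for each quadruple of basis vectors, that its three pairings give the same value of $\Phi$. By (2.2), this holds when the quadruple has a repeated entry. That settles $r\le3$.

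For $r=4$, it remains to compare

$$\alpha=Y_{12,34},\qquad\beta=Y_{13,24},\qquad\gamma=Y_{14,23}.$$

Let $l$ be essential, with $v_l=\sum c_iv_i$. By Lemma 3.1 we may assume that $c_1c_2c_3\ne0$. By (2.2),

$$0=\Phi(v_l,v_l,v_3,v_4)-\Phi(v_l,v_3,v_l,v_4)=c_1c_2(2\alpha-\beta-\gamma),$$

because all terms with a repeated basis vector cancel. Exchanging the roles of $2$ and $3$ gives $c_1c_3(2\beta-\alpha-\gamma)=0$. Hence $\alpha=\beta=\gamma$. ■

The next lemma is the flat extension argument of [9] in our setting. We include its short proof.

**Lemma 3.3** *If $\Phi$ is symmetric and $R=r$, then $Y$ is a convex combination, with positive coefficients, of exactly $r$ distinct lifted cuts.*

**Proof.** Since $R=r$, each $T_i$ is invertible, and $L_i:=T_1^{-1}T_i$ is orthogonal. The identity $\langle L_ia,b\rangle=\Phi(v_i,a,v_1,b)$ shows that $L_i$ is symmetric. The identity

$$\langle L_iL_ja,b\rangle=\langle L_ja,L_ib\rangle=\Phi(v_j,a,v_i,b)$$

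then shows that the $L_i$ commute. Hence there is an orthonormal basis $z_1,\dots,z_r$ of $V$ with $L_iz_k=x^k_iz_k$, where $x^k\in\{\pm1\}^n$.

We have $L_jv_1=v_j$, so $T_1^{-1}u_{ij}=L_iL_jv_1$. Taking inner products gives

$$Y=\sum_{k=1}^r\langle v_1,z_k\rangle^2\,Y(x^k).$$

Since $Y$ has rank $r$, the coefficients are positive and the lifted cuts are distinct. ■

We also use the following theorem of Blekherman, but only for the pair $(r,R)=(4,5)$. It follows from [5, Theorem 2.1] by decomposing the functional into extreme rays.

**Theorem 3.4** (Blekherman [5]) *Let $\Lambda$ be a linear functional on real quartic forms. Suppose that $q\mapsto\Lambda(q^2)$, defined on quadratic forms $q$, is positive semidefinite and has rank at most five. Then $\Lambda$ is a nonnegative combination of evaluations at real points.*

**Theorem 3.5** *Let $Y\in\mathcal F_n$. If $r\le3$, or if $r=4$ and $R\ne6$, then $X\in C_n$. In particular,*

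$$\operatorname{rank}Y\le4\ \Rightarrow\ X\in C_n .$$

**Proof.** If there is no essential node, delete twins and use $F_r=C_r$.

Otherwise, $\Phi$ is symmetric by Lemma 3.2, and $3\le r\le R\le\binom r2$ by Lemma 3.1. The cases $(r,R)=(3,3)$ and $(4,4)$ follow from Lemma 3.3.

The only other case is $(4,5)$. Regard $V$ as the space of linear forms on its dual, and put $\Lambda(abcd):=\Phi(a,b,c,d)$. The map $B$ extends to a linear map from quadratic forms onto $W$, with $\Lambda(q^2)=\|B(q)\|^2$. Thus Theorem 3.4 applies.

Since $\Lambda((v_i^2-v_1^2)^2)=0$, every point $z$ in the resulting combination has $|v_1(z)|=\dots=|v_n(z)|$. As $Y_{ij,kl}=\Lambda(v_iv_jv_kv_l)$, the matrix $Y$ is a convex combination of lifted cuts. ■

**Corollary 3.6** *Let $Y$ be optimal for SDP2, with arbitrary weights, and suppose that its ranks are as in Theorem 3.5. Then $\nu^*=\mu^*$, and a maximum cut can be found by testing at most eight vectors.*

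**Proof.** Write $X$ as a convex combination of matrices $xx^T$ with positive coefficients. Each such $x$ gives a cut of weight $\nu^*$ and lies in the range of $X$. A vector in this range is determined by its first $r$ entries. Up to sign, this leaves at most $2^{r-1}\le8$ candidates. ■

## 4 Counter-Example for the Rank-Five Case

In Sections 4.1 and 4.2, the index $i$ ranges over $\{1,2\}$, the index $j$ over $\{3,4\}$, and the index $k$ over $\{1,2,3,4\}$. The constructions are invariant under the permutations $(12)$, $(34)$ and $(13)(24)$.

### 4.1 A Flat Matrix Outside the Cut Polytope

Let

$$X^*:=\frac1{17}\begin{pmatrix}17&5&-7&-7&-5\\5&17&-7&-7&-5\\-7&-7&17&5&-5\\-7&-7&5&17&-5\\-5&-5&-5&-5&17\end{pmatrix}.$$

The eigenvalues of $17X^*$ are $12,12,36$ and the two roots of $\lambda^2-25\lambda+36$. Hence $X^*$ is the Gram matrix of a basis $v_1,\dots,v_5$ of $\mathbb R^5$. Put $u_0=v_5$, $u_{k5}=v_k$, and

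$$\begin{aligned}u_{ij}&=-v_i-v_j-v_5,\\3u_{12}&=3(v_1+v_2)+4(v_3+v_4)+5v_5,\\3u_{34}&=4(v_1+v_2)+3(v_3+v_4)+5v_5.\end{aligned}\tag{4.1}$$

Let $Y^*$ be the Gram matrix of these eleven vectors.

**Lemma 4.1** *The matrix $Y^*$ belongs to $\mathcal F_5$ and has projection $X^*$. Both matrices have rank five, and $X^*\notin C_5$.*

**Proof.** Row 5 of the array has Gram matrix $X^*$ by definition. By symmetry, it remains to check row 1, which is $(v_5,u_{12},u_{13},u_{14},v_1)$.

The inner products of $u_{12}$ and of $u_{13}$ with $v_1,\dots,v_5$ are, respectively,

$$\tfrac1{17}(-5,-5,7,7,5)\qquad\text{and}\qquad\tfrac1{17}(-5,7,-5,7,-7).$$

Together with (4.1), these give

$$\|u_{12}\|^2=\|u_{13}\|^2=1,\qquad\langle u_{12},u_{13}\rangle=-\tfrac7{17},\qquad\langle u_{13},u_{14}\rangle=\tfrac5{17}.$$

So row 1 has Gram matrix $X^*$. Both ranks are five because all the vectors lie in $\mathbb R^5$. Finally, the entries of $X^*$ above the diagonal sum to $-38/17<-2$, which violates the pentagonal inequality. ■

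Note that $Y^*_{12,34}=9/17$ and $Y^*_{13,24}=-7/17$. Thus (1.1) fails, as Lemma 3.3 requires.

### 4.2 A Graph for Which $Y^*$ Is the Unique Optimum

To show that Corollary 3.6 is sharp, we need $Y^*$ to be optimal. Give $K_5$ the weights

$$w_{12}=w_{34}=17,\qquad w_{ij}=37,\qquad w_{k5}=57.\tag{4.2}$$

**Theorem 4.2** *For the weights (4.2), we have $\mu^*=262$ and $\nu^*=264$, and $Y^*$ is the unique optimal solution of SDP2. For every $n\ge5$, there are nonnegative integer weights for which $\nu^*>\mu^*$ and SDP2 has a unique optimal solution, which satisfies $\operatorname{rank}Y=\operatorname{rank}X=5$.*

**Proof.** For $Y\in\mathcal F_5$, put

$$a=X_{12}+X_{34},\qquad b=\sum_{i,j}X_{ij},\qquad c=\sum_kX_{k5}.$$

Then $f(X)=205-\frac12(17a+37b+57c)$.

*The maximum cut.* On $C_5$, the pentagonal inequality gives $a+b+c\ge-2$. The four triangle inequalities $X_{ij}+X_{i5}+X_{j5}\ge-1$ give $b+2c\ge-4$. Hence

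$$17a+37b+57c=17(a+b+c)+20(b+2c)\ge-114.$$

For a cut, equality holds exactly when the other nodes on the side of node 5 form one of the six sets

$$\{1\},\ \{2\},\ \{3\},\ \{4\},\ \{1,2\},\ \{3,4\}.\tag{4.3}$$

Thus $\mu^*=262$.

*The SDP2 bound.* For the array of any $Y\in\mathcal F_5$, define

$$\begin{aligned}t_{ij}&=u_0+u_{i5}+u_{j5}+u_{ij},\\m&=3u_0+3u_{12}+u_{15}+u_{25}+2\textstyle\sum_{i,j}u_{ij},\\m'&=3u_0+3u_{34}+u_{35}+u_{45}+2\textstyle\sum_{i,j}u_{ij}.\end{aligned}$$

Let $p$ be the sum of the eight entries $Y_{ij,k5}$ with $k\notin\{i,j\}$, and let $q=Y_{13,24}+Y_{14,23}$. Expanding with the constraints of $\mathcal F_5$ gives

$$\begin{aligned}S_1&:=\|m\|^2+\|m'\|^2&&=72+52a+48b+20c+4p+16q,\\S_2&:=\textstyle\sum_{i,j}\|t_{ij}\|^2&&=16+4b+8c,\\S_3&:=\langle t_{13}+t_{24},\,t_{14}+t_{23}\rangle&&=8+4a+4b+6c+p,\\S_4&:=\langle t_{13},t_{24}\rangle+\langle t_{14},t_{23}\rangle&&=2+2a+2b+2c+p+q.\end{aligned}$$

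Therefore

$$S_1+(21S_2+12S_3-16S_4)=472+68a+148b+228c=8\,(264-f(X)).$$

The expression in parentheses on the left is a quadratic form in $(t_{13},t_{14},t_{24},t_{23})$. Its matrix is circulant with first row $(21,6,-8,6)$, and has eigenvalues $25,29,1,29$. It follows that $f(X)\le264$, with equality if and only if $m$, $m'$ and all the $t_{ij}$ vanish.

With $v_k:=u_{k5}$ and $v_5:=u_0$, these six equations are equivalent to (4.1). Hence $Y^*$ is optimal and $\nu^*=264$.

*Uniqueness.* Let $Y$ be optimal, so that (4.1) holds. From $t_{ij}=0$ we obtain $X_{ij}=-1-X_{i5}-X_{j5}$, and hence $\langle v_i,v_3+v_5\rangle=-(1+X_{35})$. We also obtain

$$\langle u_{12},v_3+v_5\rangle=-\langle u_{12},u_{15}+u_{13}\rangle=-X_{25}-X_{23}=1+X_{35}.$$

The inner product of the second equation of (4.1) with $v_3+v_5$ now reads

$$3(1+X_{35})=(-6+4+5)(1+X_{35})+4(X_{34}+X_{45}).$$

So $X_{45}=-X_{34}$. The symmetric arguments give $X_{35}=-X_{34}$ and $X_{15}=X_{25}=-X_{12}$.

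Taking the inner products of the last two equations of (4.1) with $v_5$ gives

$$9X_{12}+8X_{34}=5=8X_{12}+9X_{34}.$$

Thus $X=X^*$, and (4.1) then gives $Y=Y^*$.

*More nodes.* For $n>5$, join each further node to node 5 by an edge of weight one. Both optimal values increase by $n-5$. An optimal $Y$ must restrict to $Y^*$ and have $X_{5l}=-1$ for all $l>5$. It is therefore unique, and both of its ranks are five. ■

### 4.3 All Pairs of Ranks

**Theorem 4.3** *There exist $n$ and $Y\in\mathcal F_n$ with $\operatorname{rank}X=r$, $\operatorname{rank}Y=R$ and $X\notin C_n$ if and only if*

$$(r,R)=(4,6)\qquad\text{or}\qquad5\le r\le R\le1+\binom r2.$$

**Proof.** Necessity follows from (2.3) and Theorem 3.5.

The pair $(4,6)$ is attained by the known example on $K_5$ (see [13]). It has $X_{ij}=-\frac14$ for all $i\ne j$, and $Y_{ij,kl}=\frac38$ for disjoint pairs. This $X$ has rank four and violates the pentagonal inequality. The Schur complement of $Y_{0,0}$ in $Y$ is $\frac58(I-A)+\frac5{16}J$, where $A$ is the adjacency matrix of the line graph of $K_5$. The eigenvalues of $A$ are $6,1,-2$, with multiplicities $1,4,5$. The corresponding eigenvalues of the Schur complement are $0,0,\frac{15}8$. Hence $Y\succeq0$ and $R=6$.

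For $r\ge5$, extend $Y^*$ to $r$ nodes by adding twins. Consider the operation $Y\mapsto(1-\delta)Y+\delta Y(x)$. For small $\delta>0$ it keeps the pentagonal inequality violated. It adds $x$ to the range of $X$, and the lifted vector of $x$ to the range of $Y$.

First apply the operation $r-5$ times, each time with $x$ outside the range of $X$. Each step raises $\operatorname{rank}X$ by one and $\operatorname{rank}Y$ by at most one, so by (2.3) we reach the pair $(r,r)$. The lifted vectors span a space of dimension $1+\binom r2$. Further steps can therefore raise $\operatorname{rank}Y$, one unit at a time, to any value up to this bound. ■

## 5 Ranks and Faces of Dimension at Most Five

### 5.1 Uniqueness of $Y$ and Rank Characterization

We first show that a certain family of tight triangle inequalities splits a cut off from $Y$.

**Lemma 5.1** *Let $Y\in\mathcal F_n$ and $i\ne j$, and suppose that $1+X_{ij}=X_{il}+X_{jl}$ for every $l$. Put $\lambda=(1+X_{ij})/2$. Then*

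$$Y=\lambda Y(e)+(1-\lambda)\tilde Y$$

*for some $\tilde Y\in\mathcal F_n$ with $\tilde X_{ij}=-1$.*

**Proof.** Let $z=(u_0+u_{ij})/2$, so that $\|z\|^2=\lambda$. By (2.1), $z=(u_{li}+u_{lj})/2$ for every $l$. Hence

$$\langle z,u_{lm}\rangle=\tfrac12(X_{im}+X_{jm})=\lambda\qquad\text{for all } l,m.$$

It follows that $Y-\lambda J$ is the Gram matrix of the vectors $u_{lm}-z$. Note that $J=Y(e)$.

If $\lambda<1$, take $\tilde Y=(Y-\lambda J)/(1-\lambda)$. If $\lambda=1$, then $Y=J$, and we may take for $\tilde Y$ any lifted cut that separates $i$ from $j$. ■

**Lemma 5.2** *Let $G$ be a face of $C_n$ with $k\le5$ vertices, given by the sign vectors $x^1,\dots,x^k$. Suppose that $Y',Y''\in\mathcal F_n$, $t\in(0,1]$ and $tX'+(1-t)X''\in G$. Then $Y'$ is a convex combination of $Y(x^1),\dots,Y(x^k)$.*

**Proof.** We use induction on $k$. If $t=1$, replace $Y''$ with $Y'$ and $t$ with $\frac12$. So we may assume that $t<1$. Then every inequality that is valid on $F_n$ and tight on $G$ is tight at both $X'$ and $X''$.

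**Case 1:** $k\ge2$, and for some nodes $i,j$, one of the products $x^1_ix^1_j,\dots,x^k_ix^k_j$ differs from all the others.

After renumbering and switching, $x^k=e$ and $x^a_i=-x^a_j$ for $a<k$. The inequalities $1+X_{ij}\ge X_{il}+X_{jl}$ are then tight on $G$. Lemma 5.1 gives

$$Y'=\lambda'Y(e)+(1-\lambda')\tilde Y',\qquad Y''=\lambda''Y(e)+(1-\lambda'')\tilde Y''.$$

If $\lambda'=1$ we are done, so suppose that $\lambda'<1$. Write $tX'+(1-t)X''=\sum_a\alpha_ax^a(x^a)^T$ as a convex combination. Comparing the $(i,j)$ entries gives $\alpha_k=t\lambda'+(1-t)\lambda''$. Hence

$$t(1-\lambda')\tilde X'+(1-t)(1-\lambda'')\tilde X''=\sum_{a<k}\alpha_ax^a(x^a)^T.$$

Since $G$ is a simplex, its first $k-1$ vertices span a face of $C_n$. Dividing by $1-\alpha_k$ and applying the induction hypothesis to $\tilde Y'$ completes this case.

**Case 2:** Case 1 does not apply.

Consider the patterns $s_i=(x^1_i,\dots,x^k_i)$. If $s_i=\pm s_j$, then $X_{ij}=\pm1$ on $G$, and the same equation holds at $X'$ and $X''$. The face of $C_n$ defined by this equation is a copy of $C_{n-1}$, so we may delete the twin $j$. After all such deletions, any two patterns differ in at least $2$ and at most $k-2$ positions.

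If one node remains, there is nothing to prove. Otherwise $k\in\{4,5\}$.

- If $k=4$, the patterns are orthogonal, and the barycentre of $G$ is $I$.
- If $k=5$, switch so that each pattern has an even number of negative entries. Any two patterns then differ in exactly two positions, and the barycentre is $\frac45I+\frac15J$.

The matrix $I$ is the average of all the vertices of $C_n$. In both cases, therefore, the barycentre is in the relative interior of $C_n$, and so $G=C_n$. Then $k=2^{n-1}$, which forces $n=3$. The claim holds because $\mathcal F_3$ is the convex hull of the lifted cuts. ■

**Theorem 5.3** *Let $Y\in\mathcal F_n$.*

1. *For $k\le3$, we have $\operatorname{rank}Y=k$ if and only if $X$ is in the relative interior of a face of $C_n$ of dimension $k-1$.*
2. *If $X$ is in the relative interior of a face of $C_n$ of dimension $d\le4$, then $Y$ is the only matrix in $\mathcal F_n$ with projection $X$, and $\operatorname{rank}Y=d+1$.*
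3. *Every face of $C_n$ of dimension at most four is a face of $F_n$.*

**Proof.** A face of dimension $d\le4$ is a simplex, so Lemma 5.2 applies to it. This gives the third statement.

Taking $t=1$ in the lemma shows that $Y$ is a convex combination of the $d+1$ lifted vertices. The coefficients are the barycentric coordinates of $X$, which are unique and positive. The lifted vectors are linearly independent because the vertices are affinely independent. This proves the second statement, and one direction of the first.

Finally, suppose that $R=k\le3$. Then (2.3) forces $r=R$. By Lemmas 3.2 and 3.3, $X$ is a convex combination of exactly $k$ vertices of $C_n$ with positive coefficients. These vertices span a face of dimension $k-1$. ■

### 5.2 Counter-Examples for Rank Four and Dimension Five

The first statement of Theorem 5.3 fails for $k=4$. Let $Y$ be the average of $Y(x)$ over the four rows $x$ of a Hadamard matrix of order four. Then $\operatorname{rank}Y=4$, whereas $X=I$ is in the relative interior of $C_4$, which has dimension six.

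The other two statements fail in dimension five. The six maximum cuts (4.3) span a face $G$ of $C_5$, which is a simplex of dimension five. Let $Y^0$ be the average of the six lifted cuts. The barycentre $X^0$ has $X^0_{12}=X^0_{34}=\frac13$, and its other off-diagonal entries are $-\frac13$. With $x=(1,1,1,1,-1)^T$, we have

$$X^0=\tfrac{17}{18}X^*+\tfrac1{18}xx^T.$$

Since $X^*\in F_5\setminus G$, the set $G$ is not a face of $F_5$. Moreover,

$$\tfrac12Y^0+\tfrac{17}{36}Y^*+\tfrac1{36}Y(x)$$

is a second matrix in $\mathcal F_5$ with projection $X^0$. Its rank is at least seven, because $xx^T$ is outside the affine hull of $G$.

## 6 Flat Matrices of Large Rank

We now show that flatness places no restriction on the part of $Y$ indexed by a given set of nodes, as long as the corresponding part of $X$ is nonsingular. The task is to enlarge the array until every row spans the whole space.

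When $X=I$ and the vectors are coordinate vectors, this is the problem of embedding a partial symmetric Latin square, solved by Cruse [7]. With general unit vectors and $X=I$, the completed array is a quantum Latin square in the sense of Musto and Vicary [15].

We use three known tools.

**(a) Anticommuting matrices**, as used by Tsirelson [16] to represent correlations. Let $\Gamma=\mathbb F_2^s$ with $s\ge n$, and let $\epsilon_1,\dots,\epsilon_n$ be its first $n$ unit vectors. Let $(e_x)_{x\in\Gamma}$ be the standard basis of $\mathbb R^\Gamma$. The matrices defined by

$$\gamma_ie_x=(-1)^{x_1+\dots+x_{i-1}}e_{x+\epsilon_i}\qquad(i\le n)$$

are symmetric, orthogonal and pairwise anticommuting. For $v\in\mathbb R^n$ with coordinates $v^{(i)}$, put $\gamma(v)=\sum_iv^{(i)}\gamma_i$. Then

$$\langle\gamma(v)z,\gamma(v')z\rangle=\langle v,v'\rangle\|z\|^2.\tag{6.1}$$

Let $Z$ be a correlation matrix of order $n$, and let $q$ be a multiple of $2^n$. Taking direct sums, we obtain orthogonal $q\times q$ matrices $O_1,\dots,O_n$ with $\langle O_iz,O_jz\rangle=Z_{ij}\|z\|^2$ for all $z$.

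**(b) A Kochen–Specker configuration.** Cabello, Estebaranz and García-Alcaine [6] found nine orthonormal bases of $\mathbb R^4$, formed from eighteen vectors, such that each vector belongs to exactly two bases. We use them to remove a parity obstruction. A similar failure of parity occurs for quantum perfect matchings [8].

**(c) Two-switches.** A *2-switch* replaces two edges $xy,x'y'$ of a graph with two non-edges $xx',yy'$, where the four nodes are distinct. Two simple graphs on the same nodes, with the same degree at each node, are connected by a sequence of 2-switches [17, Section 1.3].

In Sections 6.1 and 6.2, we fix $Y\in\mathcal F_n$ with $X\succ0$, and assume that $n$ is divisible by four.

### 6.1 Completing the Given Rows

**Lemma 6.1** *For some power of two $D\ge2^n$, the array of $Y$ can be placed in $\mathbb R^D$ and extended by vectors $u_{ik}$, for $i\le n<k\le D$, so that each of the $n$ rows has Gram matrix $X\oplus I_{D-n}$ and each new column has Gram matrix $X$.*

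**Proof.** Place the array in $\mathbb R^p$, where $p$ is a multiple of $2^n$. For each $i$, choose an orthonormal basis $h_{i1},\dots,h_{i,p-n}$ of the orthogonal complement of row $i$.

For $a\le p-n$, let $M^a$ be the Gram matrix of $h_{1a},\dots,h_{na}$. Since $X\succ0$, the matrix

$$Z^a:=X+(X-M^a)/q_a$$

is a correlation matrix for all sufficiently large $q_a$. Choose such numbers $q_a$, all multiples of $2^n$, so that $D:=p+\sum_aq_a$ is a power of two. Let $O^a_1,\dots,O^a_n$ be the orthogonal matrices of order $q_a$ given by (a) for $Z^a$. We work in $\mathbb R^D=\mathbb R^p\oplus\bigoplus_a\mathbb R^{q_a}$.

For each $a$, choose an orthonormal basis of $\mathbb R\oplus\mathbb R^{q_a}$ all of whose members $(\tau,z)$ have $\tau^2=1/(q_a+1)$. The columns of an orthogonal matrix with constant first row form such a basis. Each member defines a new column of the array, with entries

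$$\tau h_{ia}+O^a_iz\qquad(i=1,\dots,n).$$

The Gram matrix of this column is $(M^a+q_aZ^a)/(q_a+1)=X$.

There are $\sum_a(q_a+1)=D-n$ new columns. For fixed $i$, their entries are orthonormal and are orthogonal to the original entries of row $i$. ■

Identify the $D$ columns with the elements of the group $A=\mathbb F_2^{\log_2D}$, so that the original nodes form the set $E=\{\epsilon_1,\dots,\epsilon_n\}$. Identify $\mathbb R^D$ with $\mathbb R^A$, and let $W_0$ be the orthogonal complement of $u_0$ in this space. For $k\in A\setminus E$, column $k$ spans a subspace $U_k\subseteq W_0$ of dimension $n$.

### 6.2 Constructing the New Rows

By symmetry of the array, each new column is also the beginning of a new row. We next extend these rows until they span $\mathbb R^A$, at the cost of adding auxiliary nodes.

The edges of $K_D$ split into $D-1$ perfect matchings, according to the sum of their endpoints in $A$. By a *labelled clique* we mean a copy of $K_D$ in which these matchings are labelled by the vectors of an orthonormal basis of $W_0$.

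**Lemma 6.2** *There are a group $\Gamma=\mathbb F_2^s\supseteq A$ and a simple graph $H$ on $\Gamma\setminus E$, with edges labelled by vectors, such that*

- *the labels at each $k\in A\setminus E$ form an orthonormal basis of $W_0\cap U_k^\perp$;*
- *the labels at each node of $\Gamma\setminus A$ form an orthonormal basis of $W_0$.*

**Proof.** Fix $k\in A\setminus E$. Split $U_k$ into orthogonal subspaces of dimension four and apply (b) to each. This gives nine orthonormal bases $\mathcal B_1,\dots,\mathcal B_9$ of $U_k$, in which every vector that occurs does so exactly twice.

Give $k$ a list $\mathcal C$ consisting of an orthonormal basis of $W_0\cap U_k^\perp$. Create nine auxiliary nodes with the lists $\mathcal C\cup\mathcal B_1,\dots,\mathcal C\cup\mathcal B_9$. Each vector occurs in two or in ten of these ten lists. Pair off its occurrences, and join each pair by an edge labelled with that vector.

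Doing this for all $k$ gives a loopless multigraph with the required labels. The number $9(D-n)$ of auxiliary nodes is even. Add further pairs of auxiliary nodes until this number is divisible by $D$, joining each pair by $D-1$ edges labelled with an orthonormal basis of $W_0$.

To make the graph simple, treat each edge $xy$ of the multigraph as follows. Take a new labelled clique whose basis contains the label of $xy$, and choose an edge $zz'$ of the clique with this label. Replace $xy$ and $zz'$ with $xz$ and $z'y$, keeping the label.

Finally, add disjoint labelled cliques until $D$ plus the number of auxiliary nodes is a power of two. Identify the auxiliary nodes with $\Gamma\setminus A$. ■

The pairs that are not edges of $H$ will receive coordinate vectors. Call a graph on $\Gamma\setminus E$ *admissible* if its complement has a proper edge colouring in which the set of colours at each node $x$ is

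$$\Gamma\setminus\big(A\cup(x+E)\big).$$

For a larger group $\Gamma'=\mathbb F_2^{s'}\supseteq\Gamma$, let $H^{\Gamma'}$ be the graph obtained from $H$ by adding a disjoint clique on each coset of $A$ in $\Gamma'\setminus\Gamma$.

**Lemma 6.3** *If $H$ is the graph of Lemma 6.2, then $H^{\Gamma'}$ is admissible for some $\Gamma'$.*

**Proof.** Let $H_0$ be the graph on $\Gamma\setminus E$ in which distinct nodes $x,y$ are adjacent when $x+y\in A$. Colouring each non-edge $xy$ with $x+y$ shows that $H_0$ is admissible.

Both $H_0$ and $H$ have degree $D-1-n$ on $A\setminus E$ and degree $D-1$ elsewhere. By (c), it suffices to prove the following claim and apply it repeatedly, doubling the group each time.

*Claim.* If $H_1$ is admissible and $H_2$ is obtained from it by a 2-switch, then $H_2^{\Gamma'}$ is admissible for $\Gamma'=\Gamma\oplus\{0,g\}$.

Let the switch replace $xy,x'y'$ with $xx',yy'$. Let $c$ and $c'$ be the colours of $xx'$ and $yy'$ in the complement of $H_1$. Choose a permutation $\pi$ of $\Gamma$ that fixes $E$ pointwise and satisfies

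$$\pi(x)+\pi(x')=c,\qquad\pi(y)+\pi(y')=c'.$$

This is possible because each nonzero element of $\Gamma$ is the sum of $|\Gamma|/2\ge2^{n-1}>n+2$ disjoint pairs.

Extend the colouring to the complement of $H_1^{\Gamma'}$ as follows, where $z,z'\in\Gamma$.

- If $z+z'\notin A$, give $\{z+g,z'+g\}$ the colour $z+z'$.
- If $z\notin E$, give $\{z,z'+g\}$ the colour $\pi(z)+z'+g$.

Each old node gains every colour in $\Gamma+g$ once. The node $z'+g$ sees, once each, the colours in $\Gamma\setminus A$ and those in $(\Gamma+g)\setminus(z'+g+E)$. Thus the colouring has the required form.

The four-cycle $x,\ x',\ \pi(x')+g,\ \pi(x)+g$ alternates between the colours $c$ and $g$. The corresponding cycle through $y,y'$ is disjoint from it and alternates between $c'$ and $g$. Exchange the two colours on each cycle. Now both $xx'$ and $yy'$ have colour $g$.

Remove these two edges from the complement, and insert $xy$ and $x'y'$ with colour $g$. The set of colours at each node is unchanged, and we have coloured the complement of $H_2^{\Gamma'}$. ■

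### 6.3 The Extension Theorem

**Theorem 6.4** *Let $n$ be arbitrary, and let $Y\in\mathcal F_n$ have nonsingular projection $X$. Then there are $N\ge n$ and $Y'\in\mathcal F_N$ such that $Y'$ restricts to $Y$ on the first $n$ nodes, and*

$$X'=X\oplus I_{N-n},\qquad\operatorname{rank}Y'=\operatorname{rank}X'=N.$$

**Proof.** We can add one node by giving it a column with Gram matrix $X$, in a space orthogonal to the existing array. This replaces $X$ with $X\oplus1$. So we may assume that $n$ is divisible by four.

Apply Lemmas 6.1–6.3, and make each clique added in Lemma 6.3 a labelled clique. We obtain a group, again denoted $\Gamma$, and an admissible graph $H$ with labels as in Lemma 6.2.

Put $N=|\Gamma|$, and let $v_1,\dots,v_n\in\mathbb R^n$ have Gram matrix $X$. Define a symmetric array indexed by $\Gamma$, with entries in $\mathbb R^\Gamma\supseteq\mathbb R^A$ and diagonal $u_0$, as follows.

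- For $x\in A$, take $u_{\epsilon_i,x}$ from Lemma 6.1.
- For $x\notin A$, put $u_{\epsilon_i,x}=\gamma(v_i)e_x$.
- For an edge $xy$ of $H$, let $u_{xy}$ be its label.
- For an edge $xy$ of the complement of $H$ with colour $c$, put $u_{xy}=e_c$.

We check that every row has Gram matrix $X\oplus I$.

*Row $\epsilon_i$.* The entries in the columns $A$ lie in $\mathbb R^A$ and have Gram matrix $X\oplus I$. The other entries form an orthonormal basis of $\mathbb R^{\Gamma\setminus A}$, since $\gamma(v_i)$ is orthogonal and preserves that subspace.

*Row $x\in A\setminus E$.* The entries in the columns $E$ have Gram matrix $X$ and span $U_x$. The diagonal entry and the labels form an orthonormal basis of $\mathbb R^A\cap U_x^\perp$. The remaining entries are the vectors $e_c$ with $c\notin A$.

*Row $x\notin A$.* The entries in the columns $E$ have Gram matrix $X$ by (6.1). They lie in the span of the $e_c$ with $c\in x+E$, and this set is disjoint from $A$. The diagonal entry and the labels form an orthonormal basis of $\mathbb R^A$. The remaining entries are the vectors $e_c$ with $c\notin A\cup(x+E)$.

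Hence the Gram matrix $Y'$ of the array belongs to $\mathcal F_N$, and $X'=X\oplus I$ has rank $N$. All the vectors lie in a space of dimension $N$, so $\operatorname{rank}Y'=N$. ■

**Corollary 6.5** *For every weighted graph and every $\delta>0$, one can add isolated nodes so that SDP2 has a flat feasible solution of value at least $\nu^*-\delta$. If the original relaxation has an optimal solution with nonsingular $X$, the flat solution can be taken to be optimal.*

**Proof.** Isolated nodes change neither $\mu^*$ nor $\nu^*$. Let $Y$ be optimal, and apply Theorem 6.4 to $(1-\eta)Y+\eta I\in\mathcal F_n$ for small $\eta>0$. If $X$ is nonsingular, take $\eta=0$. ■

## 7 Conclusion

The rank-two guarantee of Anjos and Wolkowicz for SDP2 extends to rank four, and fails at rank five even for a unique optimal solution. Their correspondence between ranks and faces of the cut polytope extends to rank three in one direction and to dimension four in the other, and no further.

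Equality of the ranks of $Y$ and $X$ guarantees exactness only when the common rank is at most four. At large rank, it is compatible with any prescribed feasible submatrix whose projection is nonsingular. Our construction uses at least exponentially many nodes. We do not know whether polynomially many suffice, or whether the assumption of nonsingularity can be removed.
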